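# Characterization of regularization terms for quadratic residual decrease in Levenberg–Marquardt methods under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Levenberg–Marquardt methods (LMMs) solve a system $F(x)=0$, with $F:\mathbb R^n\to\mathbb R^m$, by repeatedly minimizing a linearized squared residual plus a regularization term. Ariizumi, Yamakawa and Yamashita proved global and quadratic convergence for terms comparable to $\|d\|^p$ with $0<p\le3$. Besides a Lipschitz Jacobian and a local error bound, they assume further conditions on the subgradients, the merit function and the line search.

We study arbitrary nonnegative, lower semicontinuous, coercive terms that vanish at the origin. We give two conditions on the term alone that are necessary and sufficient for a local quadratic decrease of the residual on every system with a Lipschitz Jacobian and a local error bound. Here the scale of the term may be any number comparable to the residual. Under these conditions and a mild uniformity assumption, an inexact LMM with line search has only stationary accumulation points, and it converges Q-quadratically if one of them is a solution with the two properties above. We make the conditions explicit for even convex terms and for $\ell_q$ penalties when $n\ge2$. We also show that every locally bounded term satisfies them after a rescaling.

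**Keywords:** Nonlinear equation; Levenberg–Marquardt method; Generalized regularization; Local error bound; Quadratic convergence

## 1. Introduction

Our subject is the system

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is of class $C^1$. Its solution set is denoted by $X^*$, and $\phi:=\|F\|^2/2$ serves as the merit function. At an iterate $x^k$, an LMM obtains its direction from

$$\underset{d\in\mathbb R^n}{\text{minimize}}\quad\|F(x^k)+F'(x^k)d\|^2+\mu_k\psi(d).\tag{2}$$

The classical choice is $\psi(d)=\|d\|^2$. For this choice, Yamashita and Fukushima [2] showed that a local error bound can replace nonsingularity in the proof of quadratic convergence. Fan and Yuan [3] obtained quadratic convergence of the iterates for $\mu_k=\|F(x^k)\|^\delta$ with $\delta\in[1,2]$. Other work covers gradient-based parameters [4], inexact and constrained subproblems [5], and Hölderian error bounds [6].

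Several particular nonquadratic terms have also been analyzed. Bellavia and Morini [7] studied the local convergence of adaptive regularized methods, including cubic regularization. Marumo and Takeda [8] derived complexity bounds for $\|d\|^p$ with $p>2$. For convex minimization, Yamakawa and Yamashita [9] combined $\|d\|^p$ with $\|d\|_1$.

The closest work is that of Ariizumi, Yamakawa and Yamashita [1], who allow any $\psi$ with

$$\gamma_1\|d\|^p\le\psi(d)\le\gamma_2\|d\|^p,\tag{3}$$

where $0<\gamma_1\le\gamma_2$ and $0<p\le3$. They take a safeguarded version of $\mu_k=\|F(x^k)\|^{2-p+\delta}$ with $\delta\in[1,2]$. Their main result [1, Theorem 4] gives global and quadratic convergence. In addition to a Lipschitz Jacobian and a local error bound, it assumes:

- bounded iterates;
- smoothness or bounded subgradients of $\psi$ near $0$;
- a subgradient estimate along the iterates;
- a problem-dependent bound on the Armijo parameter;
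- for nonsmooth $\psi$, a Polyak–Łojasiewicz inequality and a further restriction on the exponents.

We replace these sufficient conditions by a characterization. Call a regularization *admissible* if its steps satisfy $\|F(x+d)\|=O(\|F(x)\|^2)$ near every solution with a Lipschitz Jacobian and a local error bound, whenever its scale is comparable to $\|F(x)\|$ (Definition 1). For nonnegative, lower semicontinuous, coercive terms vanishing at $0$, we prove the following.

1. Admissibility is equivalent to two conditions that do not involve $F$ (Theorem 2). Neither (3), convexity nor continuity is assumed.
2. Under a mild uniformity assumption, every admissible regularization gives a globally and Q-quadratically convergent inexact method, for any Armijo parameter below $1/2$ (Theorem 4). We also strengthen the theorem of [1] for its original algorithm (Corollary 1).
3. For $n\ge2$, we find all admissible pairs consisting of a parameter rule and an even convex $\psi$ that is positive off the origin (Theorem 3).
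4. For $n\ge2$, the penalty $\sum_i|d_i|^q$ with $0<q<1$, which [1] does not cover, is admissible exactly for $2-q\le\delta\le2$ (Proposition 1).
5. Every locally bounded term becomes admissible after a rescaling (Proposition 2).

To our knowledge, no necessary and sufficient condition of this kind was previously available.

Section 2 states the method, and Section 3 proves its global convergence. Section 4 contains the characterization. Section 5 combines it with the line search. Section 6 gives two explicit examples of slow convergence, and Section 7 concludes.

The Euclidean and operator norms are written $\|\cdot\|$, and $N(c,t)$ is the closed ball with center $c$ and radius $t$. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$. A function is coercive if it tends to $\infty$ as $\|d\|\to\infty$. Convergence statements concern runs that do not terminate.

## 2. Levenberg–Marquardt Method with a Family of Regularization Terms

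We replace $\mu_k\psi$ by a member of a family $\Psi=(\Psi_r)_{r>0}$, where the scale $r$ represents the size of the residual. The subproblem is to minimize

$$\theta_{x,r}(d):=\|F(x)+F'(x)d\|^2+\Psi_r(d).\tag{4}$$

Problem (2) corresponds to $\Psi_r=\mu(r)\psi$. The first assumption below is in force throughout and ensures that minimizers exist. The second is needed only for global convergence.

**Assumption 1.** Each $\Psi_r:\mathbb R^n\to[0,\infty)$ is lower semicontinuous and coercive, and $\Psi_r(0)=0$.

**Assumption 2.** For each compact interval $I\subset(0,\infty)$, the function $\sup_{r\in I}\Psi_r$ is bounded on bounded sets, and $\inf_{r\in I}\Psi_r$ is coercive.

Assumption 2 holds for $\Psi_r=\mu(r)\psi$ if $\mu$ is positive and continuous and $\psi$ is bounded on bounded sets.

A nonsmooth term can make $d=0$ optimal at a nonstationary point. To prevent this, we borrow the Cauchy decrease test from trust-region methods [10]. Write $r_k:=\|F(x^k)\|$, $J_k:=F'(x^k)$, $g^k:=\nabla\phi(x^k)$, and

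$$\theta_k(d):=\|F(x^k)+J_kd\|^2+\xi_k\Psi_{r_k}(d),\qquad c^k:=-\frac{\|g^k\|^2}{\|J_kg^k\|^2}g^k,\qquad\Delta_k:=\frac{\|g^k\|^4}{\|J_kg^k\|^2}.$$

The denominators are nonzero when $g^k\ne0$, because $F(x^k)^\top J_kg^k=\|g^k\|^2$.

**Algorithm 1**

1. Take $\alpha\in(0,1/2)$, $\beta\in(0,1)$, $\sigma\ge0$ and $x^0\in\mathbb R^n$. Put $k:=0$.
2. Terminate if $g^k=0$.
3. With $\xi_k:=1$, find $d^k$ such that
$$\theta_k(d^k)\le\min\{\theta_k(c^k),\ \min\theta_k+\sigma r_k^4\}.\tag{5}$$
If $\theta_k(d^k)>r_k^2-\Delta_k/2$, reset $\xi_k:=\Delta_k/(2\Psi_{r_k}(c^k))$ and find a new $d^k$ satisfying (5).
4. Put $x^{k+1}:=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$\phi(x^k+td^k)-\phi(x^k)\le\alpha t(g^k)^\top d^k.\tag{6}$$
5. Increase $k$ by one and return to Step 2.

**Lemma 1.** *Algorithm 1 is well defined, and its directions satisfy*

$$\theta_k(d^k)\le r_k^2-\Delta_k/2,\qquad(g^k)^\top d^k\le-\Delta_k/4.$$

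*Moreover, $0<\Delta_k\le r_k^2$.*

*Proof.* Expanding the square gives $\|F(x^k)+J_kc^k\|^2=r_k^2-\Delta_k$, so $\Delta_k\le r_k^2$. If the reset occurs, (5) implies $\Psi_{r_k}(c^k)>\Delta_k/2$. The new $\xi_k$ then lies in $(0,1)$ and gives $\theta_k(c^k)=r_k^2-\Delta_k/2$. This proves the first inequality. The second follows from $\theta_k(d)\ge r_k^2+2(g^k)^\top d$. Thus $d^k$ is a descent direction, and Step 4 is finite. □

## 3. Global Convergence of Algorithm 1

We use the standard argument for gradient-related directions [11].

**Lemma 2.** *Let $\{x^k\}$ be generated by Step 4 from any descent directions $d^k$. There is no subsequence along which $x^k$ converges, $d^k$ is bounded, and $(g^k)^\top d^k$ is bounded away from zero.*

*Proof.* Suppose there is one, and refine it so that $(x^k,d^k)\to(\bar x,\bar d)$. Then $\nabla\phi(\bar x)^\top\bar d<0$. The values $\phi(x^k)$ decrease and are nonnegative, so (6) forces $t_k\to0$ along the subsequence. Hence (6) eventually fails at $t_k/\beta$. By the mean value theorem,

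$$\nabla\phi(x^k+\tau_kd^k)^\top d^k>\alpha(g^k)^\top d^k$$

for some $\tau_k\to0$. In the limit, $(1-\alpha)\nabla\phi(\bar x)^\top\bar d\ge0$, a contradiction. □

**Theorem 1.** *Under Assumptions 1 and 2, every accumulation point of a sequence generated by Algorithm 1 is a stationary point of $\phi$.*

*Proof.* Suppose a subsequence converges to a nonstationary point. Along it, $c^k$ converges, and $r_k$ and $\Delta_k$ have positive limits. By Assumption 2, $\Psi_{r_k}(c^k)$ is bounded, so $\xi_k$ is bounded away from zero. Since $\xi_k\Psi_{r_k}(d^k)\le r_k^2$, Assumption 2 also bounds $d^k$. Together with Lemma 1, this contradicts Lemma 2. □

## 4. Local Convergence without Line Search

Our only local hypothesis on $F$ is the usual one from [1, 2, 3].

**Assumption 3.** The point $x^*$ belongs to $X^*$. For some $b,L,c>0$, the Jacobian $F'$ is $L$-Lipschitz on $N(x^*,b)$, and $c\operatorname{dist}(x,X^*)\le\|F(x)\|$ on that ball.

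For $x,y\in N(x^*,b)$, it follows that

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\tfrac L2\|y-x\|^2.\tag{7}$$

For $x\notin X^*$ near $x^*$, put $f:=F(x)$ and $J:=F'(x)$, and let $x+u$ be a solution nearest to $x$. We then have the familiar estimates

$$\|f+Ju\|=O(\|f\|^2),\qquad\|u\|\asymp\|f\|\asymp\|\nabla\phi(x)\|\tag{8}$$

(compare [4, 6]). Indeed, the error bound and the local Lipschitz continuity of $F$ give $\|u\|\asymp\|f\|$, and (7) gives the first estimate. The lower bound on the gradient follows from $-\nabla\phi(x)^\top u=\|f\|^2-f^\top(f+Ju)\ge\|f\|^2/2$.

**Definition 1.** The family $\Psi$ is *$m$-admissible* if the following holds. For every $C^1$ map $F:\mathbb R^n\to\mathbb R^m$, every $x^*$ satisfying Assumption 3, and every $a\ge1$, there are $\varepsilon,C>0$ such that

$$\|F(x+d)\|\le C\|F(x)\|^2\tag{9}$$

whenever $x\in N(x^*,\varepsilon)\setminus X^*$, $\|F(x)\|/a\le r\le a\|F(x)\|$, and $d$ minimizes $\theta_{x,r}$. The family is *admissible* if it is $m$-admissible for every $m$.

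By (8), the freedom in $r$ allows the residual, the gradient norm, or the distance to $X^*$ to serve as the scale. For $\Psi_r=r^\tau\psi$ with $\tau\ne0$, it means that $\mu_k$ is prescribed up to constant factors, as in [1, Assumption 4].

Let $S(a,r):=\{z\mid r/a\le\|z\|\le ar\}$. Let $\mathcal V(a,r)$ be the set of affine subspaces $V\subset\mathbb R^n$ with $r/a\le\operatorname{dist}(0,V)\le ar$, and define

$$D_{r,V}(d):=\operatorname{dist}(d,V)^2+\Psi_r(d).$$

The minimizers of $D_{r,\{z\}}$ are called *proximal points* of $z$. Our two conditions are as follows.

**(C1)** For each $a\ge1$ there is $K$ such that, for all small $r$, every proximal point $d$ of every $z\in S(a,r)$ satisfies $\|d-z\|\le Kr^2$.

**(C2)** For each $a\ge1$ there is $K$ such that, for all small $r$ and all lines $\ell\in\mathcal V(a,r)$,

$$D_{r,\ell}(d)\le\min D_{r,\ell}+ar^4\quad\Longrightarrow\quad\|d\|\le Kr.$$

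Condition (C1) limits the bias caused by the regularization, and (C2) rules out long steps that are almost optimal. For $n=1$, (C2) is vacuous.

### 4.1. Sufficiency

We have no derivatives of $\Psi_r$ to work with, so we use its Moreau envelope $E_r(z):=\min D_{r,\{z\}}$. Note that $E_r\le\Psi_r$ and $E_r(z)\le\|z\|^2$.

**Lemma 3.** *Suppose that (C1) holds, and fix $a\ge1$.*

*(i) There is $C$ such that, for small $r$, we have $|E_r(z)-E_r(z')|\le Cr^2\|z-z'\|$ whenever the segment $[z,z']$ lies in $S(a,r)$.*

*(ii) $\sup_{S(a,r)}E_r=o(r^2)$ as $r\to0$.*

*Proof.* Let $y\in S(a,r)$. Using a proximal point of $y$ as a candidate for $E_r(y')$ gives

$$E_r(y')\le E_r(y)+2Kr^2\|y-y'\|+\|y-y'\|^2.$$

Sum this inequality over a subdivision of $[z,z']$ and let the mesh tend to zero. This proves (i).

For (ii), fix $A\ge a$. Given $z\in S(a,r)$, put $z':=rz/(A\|z\|)$. Part (i), applied on $S(A,r)$, gives $E_r(z)\le r^2/A^2+O(r^3)$ uniformly in $z$. Since $A$ is arbitrary, (ii) follows. □

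The next proof starts from the comparison with $u$ used in [2]. The further ingredients are a reduction to the line through $u$ and $d$, and the use of the envelope.

**Lemma 4.** *Suppose that (C1), (C2) and Assumption 3 hold. Fix $a\ge1$ and $\sigma\ge0$. Let $x\notin X^*$, let $\|f\|/a\le r\le a\|f\|$, and let $\theta_{x,r}(d)\le\min\theta_{x,r}+\sigma r^4$. As $x\to x^*$, uniformly in $r$ and $d$, we have $\theta_{x,r}(d)=o(r^2)$ and*

$$\|d\|=O(r),\qquad\|f+Jd\|=O(r^2),\qquad\|F(x+d)\|=O(r^2).\tag{10}$$

*Proof.* Put $e:=\|f+Jd\|$. Suppose that $\|z\|\asymp r$ and $\|f+Jz\|=O(r^2)$. By (C1), a proximal point $d'$ of $z$ satisfies $\|f+Jd'\|=O(r^2)$, and also $\Psi_r(d')\le E_r(z)$. Comparing $d$ with $d'$ gives

$$e^2+\Psi_r(d)\le E_r(z)+O(r^4).\tag{11}$$

Taking $z=u$ and using Lemma 3(ii), we get $\theta_{x,r}(d)=o(r^2)$. In particular, $e=o(r)$.

*Length of the step.* We may assume that $\|d\|\ge3\|u\|$. Let $\ell$ be the line of points $z_s:=u+s(d-u)$, $s\in\mathbb R$. For $|s|\le1$,

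$$\|f+Jz_s\|=\|(1-s)(f+Ju)+s(f+Jd)\|\le|s|e+O(r^2).\tag{12}$$

For these $s$, it follows that $\|Jz_s\|\ge\|f\|/2$. For $|s|>1$, we have $\|z_s\|\ge\|d-u\|-\|u\|\ge\|u\|$. Since $J$ is bounded and $u\in\ell$, we conclude that $\operatorname{dist}(0,\ell)\asymp r$.

Let $\hat d$ minimize $D_{r,\ell}$, and let $z_s$ be its projection onto $\ell$. By (C2), $\|\hat d\|=O(r)$, so $\|z_s\|\asymp r$. We have $D_{r,\{z_s\}}\ge D_{r,\ell}$ with equality at $\hat d$. Hence $\hat d$ is a proximal point of $z_s$, and (C1) gives $\|\hat d-z_s\|=O(r^2)$.

If $|s|>1/2$, then $\|d-u\|\le2\|z_s-u\|=O(r)$, as required. If $|s|\le1/2$, then (12) gives $\|f+J\hat d\|\le e/2+O(r^2)$. Comparing $d$ with $\hat d$ yields

$$e^2+\Psi_r(d)\le e^2/2+\Psi_r(\hat d)+O(r^4).$$

As $d\in\ell$, this implies $D_{r,\ell}(d)\le\min D_{r,\ell}+O(r^4)$. A second application of (C2), with a larger constant, gives $\|d\|=O(r)$.

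*Size of the residual.* By (7), $\|F(x+d)\|\le e+O(r^2)$. Let $x+z$ be a solution nearest to $x+d$. The error bound gives

$$\|z-d\|=O(e+r^2)=o(r).$$

Since $\|z\|\ge\|u\|$, the segment $[d,z]$ lies in $S(a',r)$ for a fixed $a'$. Also, $\|f+Jz\|=O(r^2)$ by (7). Now (11) and Lemma 3(i) give

$$e^2+\Psi_r(d)\le E_r(d)+O(r^2e+r^4)\le\Psi_r(d)+O(r^2e+r^4).$$

Therefore $e=O(r^2)$, which completes (10). □

These estimates give convergence of the iterates in the usual way.

**Lemma 5.** *Suppose that Assumption 3 holds, and let $\varepsilon,K>0$. Suppose a sequence satisfies $\|x^{k+1}-x^k\|\le Kr_k$ and $r_{k+1}\le Kr_k^2$ whenever $x^k\in N(x^*,\varepsilon)$. If one iterate is sufficiently close to $x^*$, then the sequence converges Q-quadratically to a solution.*

*Proof.* Shrink $\varepsilon$ so that $\varepsilon\le b$ and $K\|F\|\le1/2$ on $N(x^*,\varepsilon)$. Suppose that $\|x^l-x^*\|+2Kr_l\le\varepsilon$. By induction, $x^k\in N(x^*,\varepsilon)$ and $r_{k+1}\le r_k/2$ for all $k\ge l$. The sequence thus has a limit $\bar x\in X^*$, and

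$$\|x^{k+1}-\bar x\|\le2Kr_{k+1}\le2K^2r_k^2=O(\|x^k-\bar x\|^2).\qquad\square$$

### 4.2. Necessity

We show that any sequence of violations of (C2) can be built into a single system that satisfies Assumption 3.

**Lemma 6.** *Let $\Psi$ be $m$-admissible, and let $1\le j<\min\{m,n\}$. For each $a\ge1$ there is $K$ such that, for all small $r$ and all $V\in\mathcal V(a,r)$ of codimension $j$:*

*(i) every minimizer $d$ of $D_{r,V}$ satisfies $\operatorname{dist}(d,V)\le Kr^2$;*

*(ii) every $d$ with $D_{r,V}(d)\le\min D_{r,V}+ar^4$ satisfies $\|d\|\le Kr$.*

*Proof.* Fix $B\ge0$. For $\rho:=\operatorname{dist}(0,V)$ and $w\in N(0,1/\rho)$, define

$$T(d):=D_{r,V}(d)+B^2\rho^4(1-w^\top d)^2.$$

We claim that there is $K_B$ such that, for small $r$ and all such $V$ and $w$, every minimizer $d$ of $T$ satisfies

$$\operatorname{dist}(d,V)+\|d\|^2\le K_Br^2.\tag{13}$$

Suppose not. Then there are data $r_i\to0$, $V_i$, $w_i$ and minimizers $d_i$ of the corresponding $T_i$ for which the left side of (13), divided by $r_i^2$, tends to infinity.

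*Local pieces.* Write $V_i=\{y\mid A_iy+\rho_i\nu_i=0\}$, where $A_i\in\mathbb R^{j\times n}$ has orthonormal rows and $\|\nu_i\|=1$. Choose a unit vector $v_i$ with $A_id_i+\rho_i\nu_i=\operatorname{dist}(d_i,V_i)v_i$. Define

$$U_i(y):=A_iy+\rho_i\nu_i+\|y\|^2v_i,\qquad s_i(y):=\nu_i^\top U_i(y),$$

$$G_i(y):=Bs_i(y)\bigl(2\rho_i-s_i(y)-\rho_iw_i^\top y\bigr).$$

The linearization of $(U_i,G_i)$ at $0$ is

$$d\mapsto\bigl(A_id+\rho_i\nu_i,\ B\rho_i^2(1-w_i^\top d)\bigr),$$

whose squared norm is $T_i-\Psi_{r_i}$. Moreover, $\|U_i(d_i)\|=\operatorname{dist}(d_i,V_i)+\|d_i\|^2$, and $G_i$ vanishes wherever $U_i$ does.

*Gluing.* Put $h_i:=4^{-i}$. After passing to a subsequence, we have $\|A_i-A\|\le h_i$ and $\rho_i\le h_i^2$, where $A$ has orthonormal rows. We may also assume one of two cases:

- (a) $\|d_i\|\le h_i$ for all $i$;
- (b) $\|d_i\|\ge c_0>0$ for all $i$.

Choose a unit vector $\omega\in\ker A$ and put $x_i:=8h_i\omega$. The balls $N(x_i,4h_i)$ are disjoint and do not contain $0$. Let $\chi$ be smooth, equal to $1$ on $N(0,1)$, and zero outside $N(0,2)$. Set

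$$U(x):=Ax+\sum_i\chi\Bigl(\frac{x-x_i}{2h_i}\Bigr)\bigl(U_i(x-x_i)-A(x-x_i)\bigr),$$

$$G(x):=\sum_i\chi\Bigl(\frac{x-x_i}{h_i}\Bigr)G_i(x-x_i).$$

In both sums, the $i$th summand is $O(h_i^2)$, its first derivative is $O(h_i)$, and its second derivative is $O(1)$, uniformly in $i$. For $G$, this uses $\rho_i\|w_i\|\le1$. The supports within each sum are disjoint. Hence $U$ and $G$ have Lipschitz derivatives, $U(0)=0$, and $U'(0)=A$.

Since $Ax_i=0$, we have $U=U_i(\cdot-x_i)$ on $N(x_i,2h_i)$. Outside these balls, $G=0$. Therefore $F:=(U,G,0,\dots,0):\mathbb R^n\to\mathbb R^m$ has solution set $U^{-1}(0)$.

By the Lyusternik–Graves theorem [12], a $C^1$ map with $U(0)=0$ and $U'(0)$ surjective satisfies $\operatorname{dist}(x,U^{-1}(0))=O(\|U(x)\|)$ near $0$. Thus $F$ satisfies Assumption 3 at $0$. Furthermore,

$$x_i\to0,\qquad\|F(x_i)\|\asymp r_i,\qquad\theta_{x_i,r_i}=T_i.$$

In case (a), $\|F(x_i+d_i)\|\ge\|U_i(d_i)\|$, which contradicts (9). In case (b), use a cutoff to make $F$ equal to a fixed unit vector outside $N(0,c_0/2)$, leaving it unchanged near $0$. Assumption 3 persists with a smaller $b$, while $\|F(x_i+d_i)\|=1$ for large $i$. This also contradicts (9), so (13) is proved.

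*Conclusion.* Taking $B=0$ gives (i). For (ii), take $B=3a^3$. Suppose that $D_{r,V}(d')\le\min D_{r,V}+ar^4$ and $\|d'\|\ge\max\{a,2\sqrt{K_B}\}r$. Put $w:=d'/\|d'\|^2$, so that $\|w\|\le1/\rho$. By (13), a minimizer $d$ of $T$ has $w^\top d\le1/2$. Consequently,

$$T(d)\ge\min D_{r,V}+B^2\rho^4/4>\min D_{r,V}+ar^4\ge T(d'),$$

which is impossible. □

**Theorem 2.** *Under Assumption 1, the following statements are equivalent:*

*(a) $\Psi$ is admissible;*

*(b) $\Psi$ is $n$-admissible;*

*(c) $\Psi$ satisfies (C1) and (C2).*

*Suppose that they hold and that $x^*$ satisfies Assumption 3. Then the iteration $x^{k+1}\in x^k+\operatorname{argmin}\theta_{x^k,r_k}$ converges Q-quadratically to a solution from every $x^0$ sufficiently close to $x^*$.*

*Proof.* Lemma 4 shows that (c) implies (a), and (a) trivially implies (b).

Assume (b). For $F(x)=x$, we have $\theta_{-z,r}=D_{r,\{z\}}$, so (9) gives (C1). For $n\ge2$, Lemma 6(ii) with $j=n-1$ gives (C2).

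The last assertion follows from Lemmas 4 and 5. □

**Remark 1.** If (C1) or (C2) fails, then (9) fails, for every $C$, in every neighborhood of a solution of one fixed square system. This does not mean that every run is slow. Section 6 exhibits entire runs that are not Q-quadratically convergent.

### 4.3. Explicit Criteria

**Lemma 7.** *Suppose that for each $a\ge1$ there is $K$ such that, for all small $r$:*

*(S1) $\Psi_r(z)\le\Psi_r(d)+\frac12\|z-d\|^2+Kr^4$ for all $z,d\in N(0,ar)$;*

*(S2) $\Psi_r(d)>\Psi_r(z)+ar^4$ whenever $\|z\|\le ar$ and $\|d\|\ge Kr$.*

*Then $\Psi$ is admissible.*

*Proof.* A proximal point $d$ of $z\in S(a,r)$ satisfies $\|d-z\|\le\|z\|$ and $\|d-z\|^2+\Psi_r(d)\le\Psi_r(z)$. Hence (S1), applied with $2a$, gives (C1).

If $z$ is the point of a line $\ell\in\mathcal V(a,r)$ nearest to $0$, then $\min D_{r,\ell}\le\Psi_r(z)$. Hence (S2) gives (C2). □

By Young's inequality, (S1) holds if, for some $\kappa\in[0,1]$,

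$$\Psi_r(z)-\Psi_r(d)\le C(r^2)^{2-\kappa}\|z-d\|^\kappa\qquad\text{for distinct }z,d\in N(0,ar),\tag{14}$$

where $C$ may depend on $a$.

For the next theorem, put $\overline\psi(t):=\max_{\|d\|\le t}\psi(d)$ and $\underline\psi(t):=\min_{\|d\|\ge t}\psi(d)$.

**Theorem 3.** *Let $\psi:\mathbb R^n\to\mathbb R$ be convex, with $\psi(0)=0$ and $\psi(d)>0$ for $d\ne0$. Let $\mu:(0,\infty)\to(0,\infty)$ be arbitrary. Then $\Psi_r=\mu(r)\psi$ is admissible if the following conditions hold:*

*(P1) for each $a\ge1$, $\mu(r)\overline\psi(ar)=O(r^3)$ as $r\to0$;*

*(P2) for some $K$, $\mu(r)\underline\psi(Kr)\ge r^4$ for all small $r$;*

*(P3) for some $K$, $\overline\psi(r)\le\underline\psi(Kr)$ for all small $r$.*

*Conversely, suppose that $n\ge2$ and that $\Psi$ is $m$-admissible for some $m\ge2$. Then (P1) and (P2) hold. If $\psi$ is even, (P3) holds as well.*

*Proof. Sufficiency.* The subgradients of $\Psi_r$ on $N(0,ar)$ have norm at most $\mu(r)\overline\psi(2ar)/(ar)$. Thus (P1) gives (14) with $\kappa=1$.

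Take a common $K\ge1$ in (P2) and (P3). By convexity, $\underline\psi(st)\ge s\underline\psi(t)$ for $s\ge1$. For $\|d\|\ge(a+2)aKr$, we obtain

$$\Psi_r(d)\ge(a+2)\max\{\mu(r)\overline\psi(ar),r^4\}>\mu(r)\overline\psi(ar)+ar^4.$$

This is (S2), so Lemma 7 applies.

For the converse, we use Lemma 6 with hyperplanes, that is, with $j=1$.

*Necessity of (P1).* For a unit vector $\nu$, let $H:=\{y\mid\nu^\top y=2ar\}$, and let $d$ minimize $D_{r,H}$. Then $\operatorname{dist}(d,H)\le Kr^2$ and $\|d\|\le Kr$. By optimality, $\Psi_r$ has a subgradient at $d$ of norm at most $2Kr^2$. Therefore $\Psi_r(d)\le2K^2r^3$, while $\nu^\top d\ge ar$ for small $r$. Since $\nu$ is arbitrary, the closed convex set $\{\Psi_r\le2K^2r^3\}$ contains $N(0,ar)$.

*Necessity of (P2).* Suppose that $\Psi_r(d)\le r^4$ and $\|d\|\ge r$. Since $n\ge2$, some hyperplane through $d$ has distance $r$ from the origin. Lemma 6(ii) gives $\|d\|\le Kr$. Hence (P2) holds with the constant $K+2$.

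*Necessity of (P3).* The set $Q:=\{\psi\le\overline\psi(r)\}$ is compact, convex and symmetric, and it has a boundary point of norm $r$. A supporting hyperplane at that point gives a unit vector $\nu$ with $|\nu^\top y|\le r$ on $Q$. Let $y_0$ be a point of $Q$ of largest norm $R$. It suffices to prove $R=O(r)$, so assume that $R\ge8r$.

Put $g:=\nu+4ry_0/R^2$, so that $1/2\le\|g\|\le3/2$. Let $d$ maximize $g^\top y$ over $Q$. Then

$$3r\le g^\top y_0\le g^\top d\le r+4r\|d\|/R\le5r.$$

Thus $\|d\|\ge R/2$, and the supporting hyperplane $H:=\{y\mid g^\top y=g^\top d\}$ belongs to $\mathcal V(10,r)$. Since $H$ misses the interior of $Q$, we have $\psi\ge\overline\psi(r)\ge\psi(d)$ on $H$.

Let $\hat d$ minimize $D_{r,H}$, and let $z$ be its projection onto $H$. Lemma 6 gives $\|\hat d\|=O(r)$ and $\|z-\hat d\|=O(r^2)$. We have already proved (P1), so (14) holds with $\kappa=1$. Therefore

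$$D_{r,H}(d)=\Psi_r(d)\le\Psi_r(z)\le\Psi_r(\hat d)+O(r^4)\le\min D_{r,H}+O(r^4).$$

Lemma 6(ii) now gives $R\le2\|d\|=O(r)$. □

**Remark 2.** Condition (P3) says that the small sublevel sets of $\psi$ have uniformly bounded eccentricity. It is automatic if (3) holds near $0$. For such a convex $\psi$, even or not, and for $n\ge2$, admissibility is therefore equivalent to

$$r^{4-p}=O(\mu(r))\quad\text{and}\quad\mu(r)=O(r^{3-p}).$$

For $\mu(r)=r^{2-p+\delta}$, this is exactly $1\le\delta\le2$. Two equations suffice for the necessity, so it also applies when $m\ll n$.

For nonconvex terms, consider the following condition, with $\kappa\in[0,1]$:

$$|\psi(z)-\psi(d)|\le Ct^{p-\kappa}\|z-d\|^\kappa\qquad\text{for small }t\text{ and distinct }z,d\in N(0,t).\tag{15}$$

If (3) holds near $0$, then (15) always holds with $\kappa=0$. It holds with $\kappa=1$ if $\psi$ is also convex.

**Proposition 1.** *Let $\psi:\mathbb R^n\to[0,\infty)$ be lower semicontinuous, coercive and positive off the origin, and let it satisfy (3) near $0$ for some $p>0$. Put $\Psi_r:=r^{2-p+\delta}\psi$.*

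*(i) If (15) holds and $2-\kappa\le\delta\le2$, then $\Psi$ is admissible. In particular, it is always admissible for $\delta=2$.*

*(ii) If $n\ge2$ and $\delta>2$, then $\Psi$ is not admissible.*

*(iii) If $n\ge2$ and $\psi(d)=\sum_i|d_i|^q$ with $p=q\in(0,1]$, then $\Psi$ is admissible if and only if $2-q\le\delta\le2$.*

*Proof.* (i) Since $2+\delta-\kappa\ge4-2\kappa$, (15) implies (14). The function $\psi$ is bounded away from zero outside any neighborhood of $0$. For fixed $K$ and small $r$, we thus have $\Psi_r(d)\ge\gamma_1K^pr^{2+\delta}$ whenever $\|d\|\ge Kr$. As $\delta\le2$, (S2) holds once $\gamma_1K^p>\gamma_2a^p+a$.

(ii) Take $\|d\|=r\log(1/r)$. Then $\Psi_r(d)\le r^4$ for small $r$. A line through $d$ at distance $r$ from the origin violates (C2).

(iii) Condition (15) holds with $\kappa=q$, so only the case $\delta<2-q$ remains. Take $\|z\|=r$ with $z_2=h:=r^2\log(1/r)$. The second coordinate of a proximal point of $z$ minimizes

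$$s\mapsto(s-h)^2+r^{2-q+\delta}|s|^q.$$

This function equals $h^2$ at $0$. For $s\ge h/2$, it is at least $r^{2-q+\delta}(h/2)^q$, which exceeds $h^2$ for small $r$. The proximal point therefore lies at distance at least $h/2$ from $z$, and (C1) fails. □

The restrictions on the shape of $\psi$ disappear if its argument is rescaled as well.

**Proposition 2.** *Let $\psi:\mathbb R^n\to[0,\infty)$ be lower semicontinuous, coercive and bounded on bounded sets, with $\psi(0)=0$. Then*

$$\Psi_r(d):=r^{2+\delta}\psi(d/r)$$

*satisfies Assumptions 1 and 2, and it is admissible for $\delta=2$. If $\psi$ is locally Lipschitz, it is admissible for every $\delta\in[1,2]$.*

*Proof.* The two assumptions are immediate. Estimate (14) holds with $\kappa=0$ in the first case and with $\kappa=1$ in the second. For (S2), choose $K$ so that $\psi(y)>\sup_{N(0,a)}\psi+a$ whenever $\|y\|\ge K$, and use $r^{2+\delta}\ge r^4$. □

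## 5. Local Convergence of Algorithm 1

It remains to show that the line search and the reset of $\xi_k$ are inactive near a solution.

**Lemma 8.** *Let $\{x^k\}$ be generated by Step 4 from descent directions, with $\alpha\in(0,1/2)$. Suppose that an accumulation point $x^*$ satisfies Assumption 3. Suppose also that (10) holds with $(x,r,d)=(x^k,r_k,d^k)$ for all iterates near $x^*$. Then $t_k=1$ for all large $k$, and $x^k\to x^*$ and $r_k\to0$ Q-quadratically.*

*Proof.* For iterates near $x^*$, (10) gives

$$(g^k)^\top d^k=-r_k^2+O(r_k^3),\qquad\phi(x^k+d^k)-\phi(x^k)=-r_k^2/2+O(r_k^4).\tag{16}$$

Since $\alpha<1/2$, the unit step satisfies (6) in a neighborhood of $x^*$. Lemma 5 now applies, and the limit must be the accumulation point $x^*$. □

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that $\Psi$ satisfies (C1) and (C2), or equivalently is admissible. Let $\{x^k\}$ be generated by Algorithm 1. Then every accumulation point is stationary for $\phi$. If an accumulation point $x^*$ satisfies Assumption 3, then $\xi_k=t_k=1$ for all large $k$, the whole sequence converges to $x^*$, and*

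$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2),\qquad\|F(x^{k+1})\|=O(\|F(x^k)\|^2).$$

*Proof.* Stationarity is Theorem 1. For $x^k$ near $x^*$, Lemma 4 applies to the first direction computed in Step 3 and gives $\theta_k(d^k)=o(r_k^2)$. By Lemma 1, $r_k^2-\Delta_k/2\ge r_k^2/2$, so no reset occurs. Hence $d^k$ satisfies (10), and Lemma 8 completes the proof. □

The same estimates apply to the algorithm of [1], which uses a different safeguard.

**Corollary 1.** *Let $\psi$ be lower semicontinuous and satisfy (3) on $\mathbb R^n$ with $0<p\le3$. Let $\delta\in[1,2]$ and $\alpha\in(0,1/2)$. Replace Step 3 by the exact solution of (2), in one of the following settings:*

*(R1) $p>1$ and $\mu_k=r_k^{2-p+\delta}$;*

*(R2) $\psi(d)\le M\|d\|$ near $0$, and $\mu_k=\min\{r_k^{2-p+\delta},\|g^k\|/M\}$.*

*Then every accumulation point is stationary. If an accumulation point $x^*$ satisfies Assumption 3, then $x^k\to x^*$ Q-quadratically in each of the following cases:*

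*(i) (15) holds with $\delta\ge2-\kappa$, which is automatic if $\psi$ is convex or $\delta=2$;*

*(ii) $\|J_k^\top(F(x^k)+J_kd^k)\|=O(r_k^2)$ for iterates near $x^*$.*

*Proof.* Near a nonstationary point, $\mu_k$ stays between positive constants, so $\mu_k\psi(d^k)\le r_k^2$ bounds $d^k$. Fix a small $s>0$ and put $d:=-sg^k/\|g^k\|$. In either setting, $\mu_k\psi(d)\le s\|g^k\|$ and $\|J_kd\|^2\le s\|g^k\|/2$. Comparing $d^k$ with $d$ gives

$$2(g^k)^\top d^k\le-s\|g^k\|/2.$$

The method is thus well defined, and Lemma 2 proves stationarity.

Near $x^*$, (8) shows that $\mu_k=\tilde r_k^{\,2-p+\delta'}$ for some $\tilde r_k\asymp r_k$. Here $\delta'=\delta$ under (R1), and $\delta'=\max\{\delta,p-1\}$ under (R2). In both settings, $\delta\le\delta'\le2$. In case (i), Proposition 1 and Lemma 4 give (10).

In case (ii), we use the classical gradient argument (compare [4, 6]). Comparison with $u$ gives

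$$\mu_k\gamma_1\|d^k\|^p\le O(r_k^4)+\mu_k\gamma_2\|u\|^p.$$

Since $r_k^{4-p}=O(\mu_k)$, we obtain $\|d^k\|=O(r_k)$. By (7) and the Lipschitz continuity of $F'$,

$$\nabla\phi(x^k+d^k)=J_k^\top(F(x^k)+J_kd^k)+O(r_k^2)=O(r_k^2).$$

Applying (8) at $x^k+d^k$, and then (7), gives (10). In both cases, Lemma 8 finishes the proof. □

**Remark 3.** Corollary 1 contains [1, Theorem 4], with $\psi$ lower semicontinuous and subgradients understood in the convex or limiting sense.

- Differentiability of $\psi$ at $0$ forces $p>1$, and a subgradient bound $M$ gives $\psi(d)\le M\|d\|$ near $0$. So Assumptions 1 and 2 of [1] yield (R1) or (R2).
- Assumption 7 of [1] yields case (ii), through the optimality condition for (2).
- Assumption 8 of [1] reads $\alpha\omega<1$, where the proof of [1, Lemma 14] shows that $(g^k)^\top d^k\ge-\omega r_k^2/2$. By (16), $\omega\ge2$, so $\alpha<1/2$.

Boundedness of the iterates and Assumption 6 of [1] are not needed. In case (i), Assumption 7 of [1] is not needed either. The threshold $1/2$ cannot be raised: by (16), any $\alpha>1/2$ rejects the unit step near $x^*$.

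## 6. Examples

We give two polynomial systems on which inadmissible terms produce entire runs that are not Q-quadratically convergent. Both use exact solutions of (2) and unit steps.

**Example 1 (failure of (P3)).** Let $\psi(d)=|d_1|+d_2^2$ and $F(x)=x_1+x_2^2/2$. The Jacobian is everywhere surjective. Let $\mu_k=\mu(r_k)$, where $\mu$ is nondecreasing and $0<\mu(r)\le r$ for $r\le r_0$. Start from any point with $x_1^0\ge(x_2^0)^2/2>0$.

When $x_1^k\ge\mu_k/2$, the optimality condition of the strictly convex problem (2) is satisfied by $d^k=(\mu_k/2-x_1^k,\,-x_2^k/2)$. Hence

$$x^{k+1}=(\mu_k/2,\ x_2^k/2),\qquad r_{k+1}\le3r_k/4.$$

The inequality $x_1^k\ge\mu_k/2$ holds initially and persists by the monotonicity of $\mu$. The sequence converges to $0$, but only linearly, since $x_2^k=2^{-k}x_2^0$. In contrast, the rescaled term $r^3\psi(d/r)=r^2|d_1|+rd_2^2$ is admissible by Proposition 2.

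**Example 2 (failure of (P2)).** On $\mathbb R^3$, define

$$v:=x_2-x_1^2,\qquad w:=x_3-3x_1x_2+2x_1^3,\qquad F:=(v,\ w,\ 6v^2+x_1w).$$

The solution set is the twisted cubic. Since $x-(x_1,x_1^2,x_1^3)=(0,v,w+3x_1v)$, Assumption 3 holds at every solution. This one system serves for all terms satisfying (3) and all $\delta>2$.

**Proposition 3.** *Let $\psi$ be lower semicontinuous and satisfy (3) on $\mathbb R^3$ with $p>0$. Let $\delta>2$, and let $0<\mu_k\le\xi r_k^{2-p+\delta}$ for a constant $\xi$. There is an open set of starting points, whose closure contains $0$, from which the iterates for Example 2 converge to some $\bar x\in X^*$ with*

$$\|x^{k+1}-\bar x\|/\|x^k-\bar x\|^2\to\infty.$$

*Proof.* For a step $d$, put $t:=d_1$ and $e:=F(x)+F'(x)d$. A superscript $+$ denotes a value at $x+d$. Direct expansion gives

$$v^+=e_1-t^2,\qquad w^+=e_2+3t(v-e_1)+2t^3,\qquad e_3=tw-6v^2+12ve_1+x_1e_2.\tag{17}$$

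Fix $\lambda\ge3$ with $\lambda(\delta-2)>p$. Put $\eta:=|w/v|$ and

$$\Omega_\tau:=\{x\mid\|x\|<1,\ v\ne0,\ 0<\eta<\tau,\ |v|<\eta^\lambda\}.$$

Since $(x_1,v,w)$ are global coordinates, this set is open and its closure contains $0$. The estimates below are uniform on $\Omega_\tau$ as $\tau\to0$.

We have $\|F(x)\|\asymp|v|$. The equation $e=0$ has a solution $\tilde d$ with $\tilde d_1=6v^2/w$ and $\|\tilde d\|\asymp|v|/\eta$. A minimizer $d$ of (2) therefore satisfies

$$\|e\|^2+\mu_k\psi(d)\le\mu_k\psi(\tilde d)=O(|v|^{2+\delta}\eta^{-p})=o(v^4).$$

Thus $\|e\|=o(v^2)$, and $\|d\|=O(\|\tilde d\|)$ by (3). The last identity in (17) gives $|t|=(6+o(1))|v|/\eta$. In particular,

$$\|d\|\asymp|t|=O(\eta^2),\qquad v=o(|t|),\qquad t^2=o(|v|).$$

The other two identities in (17) now give

$$v^+=-(1+o(1))t^2,\qquad w^+=(3+o(1))tv,\qquad\eta^+=(\tfrac12+o(1))\eta.$$

Also, $|v^+|=O(\eta^{2\lambda-2})=o((\eta^+)^\lambda)$.

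Fix a small $\tau$, and start in $\Omega_\tau$ with $\|x^0\|<1/2$. By induction, $\eta_k$ decreases geometrically, the total displacement is $O(\tau^2)$, and all iterates remain in $\Omega_\tau$. Hence they converge to some $\bar x\in X^*$.

Finally, $|d_1^{k+1}|\asymp|d_1^k|^2/\eta_k$, so $|d_1^{k+1}|/|d_1^k|=O(\eta_k)\to0$. It follows that $\|x^k-\bar x\|\asymp|d_1^k|$. The ratio in the statement is therefore comparable to $1/\eta_k$, which tends to infinity. □

## 7. Conclusions

Among families satisfying Assumption 1, conditions (C1) and (C2) describe exactly those that give the quadratic estimate (9) on every system satisfying Assumption 3. Together with Assumption 2, they yield a globally and quadratically convergent inexact LMM. For even convex terms that are positive off the origin, and for $n\ge2$, they reduce to two bounds on the parameter and bounded eccentricity of the small sublevel sets.

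Our analysis requires each subproblem to be solved to within $O(r_k^4)$ of its global minimum, which may be expensive for nonconvex terms. It remains to determine which terms allow merely stationary subproblem solutions, and to find an explicit replacement for (P3) when a convex term is not even.

## References

[1] S. Ariizumi, Y. Yamakawa, N. Yamashita, Convergence properties of Levenberg–Marquardt methods with generalized regularization terms, Applied Mathematics and Computation 463 (2024) 128365. Statement numbers refer to the preprint.

[2] N. Yamashita, M. Fukushima, On the rate of convergence of the Levenberg–Marquardt method, in: G. Alefeld, X. Chen (Eds.), Topics in Numerical Analysis, Springer, 2001, pp. 239–249.

[3] J.-Y. Fan, Y.-X. Yuan, On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption, Computing 74 (2005) 23–39.

[4] A. Fischer, Local behavior of an iterative framework for generalized equations with nonisolated solutions, Mathematical Programming 94 (2002) 91–124.

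[5] R. Behling, A. Fischer, A unified local convergence analysis of inexact constrained Levenberg–Marquardt methods, Optimization Letters 6 (2012) 927–940.

[6] M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming, P. T. Vuong, Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity, arXiv:1703.07461.

[7] S. Bellavia, B. Morini, Strong local convergence properties of adaptive regularized methods for nonlinear least squares, IMA Journal of Numerical Analysis 35 (2015) 947–968.

[8] N. Marumo, A. Takeda, A general recipe for parameter-free nonconvex optimization via higher-order regularization, arXiv:2605.30891 (2026).

[9] Y. Yamakawa, N. Yamashita, Convergence analysis of a regularized Newton method with generalized regularization terms for unconstrained convex optimization problems, Applied Mathematics and Computation 491 (2025) 129219.

[10] J. Nocedal, S. J. Wright, Numerical Optimization, Springer, 1999.

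[11] D. P. Bertsekas, Nonlinear Programming, 2nd ed., Athena Scientific, 1999.

[12] A. L. Dontchev, R. T. Rockafellar, Implicit Functions and Solution Mappings, 2nd ed., Springer, 2014.
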